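# Stability Yields Privacy Exactly When Private Learning Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability limits the effect of one training record on the loss of a model. For strongly convex losses, Watson, Rozemberczki and Sarkar used it to calibrate output perturbation, obtaining a privacy parameter of order $\sqrt\beta$ from stability $\beta$. We determine the optimal rate for every learnable problem with a bounded loss, with no assumption of convexity, smoothness or uniform convergence. At a fixed small cost in loss, and with constants independent of model size, a nontrivial problem has one of three rates. The rate is $\Theta(\beta)$ if the problem is learnable with pure privacy, $\Theta(\beta\log(1/\delta))$ if it is learnable only with approximate privacy, and infinite otherwise.

The finite rates are attained by one output perturbation, which serves all stable algorithms and controls their expected loss at every test point. The lower bounds hold for arbitrary conversions. Our constant is a tower function of the private sample complexity, and we prove that output perturbation cannot avoid this in general.

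## 1 Introduction

Output perturbation is the least intrusive route to differential privacy [4]. A model is trained as usual and is randomized before release. The standard analysis requires the model's parameters to change little when one record is replaced.

Learning theory more often provides *uniform stability* [2], under which the model's *loss* changes by at most $\beta$. Watson, Rozemberczki and Sarkar [1] proposed this property as a common source of privacy guarantees. For $\lambda$-strongly convex empirical risk minimization, they bound the parameter sensitivity by $\sqrt{2\beta/\lambda}$. A fixed amount of noise then gives $\epsilon=O(\sqrt\beta)$. They leave open weakly convex and non-convex losses, and their analysis excludes algorithms that are stable only in expectation.

In this paper we determine when stability can be turned into privacy, and at what rate. Our main theorem says that **if a problem has one private learner, then all of its sufficiently stable algorithms can be made private by the same output perturbation.** The stable algorithm need not minimize any risk, and its data need not be i.i.d. Its loss is preserved on every dataset and at every test point, which running the private learner instead would not achieve.

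We complement this with matching lower bounds. They show that rewriting the training algorithm never gives a better rate than perturbing its output. They also show that rates such as $\sqrt\beta$ and $\beta\sqrt{\log(1/\delta)}$ are optimal for no problem in our setting.

## 2 Preliminaries

An *instance* consists of finite sets $W$ of models and $Z$ of examples, and a loss $\ell:W\times Z\to[0,1]$. A *problem* $\mathcal P$ is an arbitrary family of instances, such as a model class in all dimensions and at all numerical precisions. Algorithms may depend on the instance, but sample sizes and constants may not. This uniformity is the source of the difficulty. For a deterministic algorithm on a single instance, the exponential mechanism [29] already gives $\epsilon=O(\beta\log|W|/\alpha)$ at a cost $\alpha$ in loss.

Write $\Delta(W)$ for the distributions on $W$, and extend $\ell$ to distributions in either argument by taking expectations. The *loss profile* of $\nu\in\Delta(W)$ is the function $\ell(\nu,\cdot)$. Let $Y$ be the set of all profiles, with the supremum norm. The output law of an algorithm $A$ on a dataset $S$ is written $A_S$ or $A(S)$. Datasets are *neighbours* if they differ in one record.

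**Definition 1 (Uniform stability [2, 3]).** $A$ is $\beta$-uniformly stable if $\|\ell(A_S,\cdot)-\ell(A_{S'},\cdot)\|_\infty\le\beta$ for all neighbours $S,S'$.

For a randomized algorithm, this constrains only the expected loss.

**Definition 2 (Differential privacy [4]).** Write $P\approx_{\epsilon,\delta}P'$ if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$, and likewise with $P,P'$ exchanged. $A$ is $(\epsilon,\delta)$-private if $A_S\approx_{\epsilon,\delta}A_{S'}$ for all neighbours.

**Definition 3 (Learnability).** An *$\alpha$-learner* on $n$ samples satisfies
$$\mathbb E_{S\sim D^n}\,\ell(A_S,D)\le\min_{w\in W}\ell(w,D)+\alpha$$
for every distribution $D$ on $Z$. A problem is *learnable* if, for every $\alpha>0$ and all large $n$, each instance has an $\alpha$-learner on $n$ samples. It is *privately learnable* if these learners can be $(1,n^{-2})$-private, and *purely learnable* if they can be $(1,0)$-private. It is *trivial* if they can ignore the data.

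We write $\mathrm{TV}$ for total variation distance and $\mathrm{tow}(h)$ for a tower of twos of height $h$.

### 2.1 Related Work

**Stability and privacy.** Stability characterizes learnability [8], and privacy implies stability [9]. Conversions in the other direction pass through the distance between parameters [1, 5, 6, 7], or protect individual predictions [10]. Our starting point is the distance between loss profiles, and we release a whole model.

**Private aggregation.** Subsample-and-aggregate [12] combines models trained on disjoint data. General-purpose versions answer a limited number of queries or use public unlabeled data [10, 11]. Afzali et al. [13] recently gave an aggregator for density estimators.

**Private learnability.** For binary classes, private learnability is equivalent to finite Littlestone dimension [14, 15], and to private proper learning and query release [16, 17]. For such classes, query release for the dual class gives our aggregation step, Lemma 14. Yu, Deng and Liu [18] characterize the private sample complexity of binary classes by an expansion parameter. Beyond total binary classes, finite Littlestone dimension is no longer sufficient [19]. We therefore work directly from a private learner. The origins of individual techniques are noted in the appendix.

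## 3 Privacy via Stability for Every Bounded Loss

**Theorem 4.** *Let $0<\gamma\le1/4$. Suppose an instance has a $(1,\delta_0)$-private $\gamma$-learner on $n$ samples, with $n\delta_0\le\gamma^2/8$. There is a constant $C=C(n,\gamma)\le\mathrm{tow}(\mathrm{poly}(n/\gamma))$ with the following property. For each $\delta\in(0,1/2]$, some map $Q:Y\to\Delta(W)$ satisfies*

1. *$\ell(Q_y,z)\le y(z)+40\gamma$ for all $y\in Y$ and $z\in Z$;*
2. *$Q_y\approx_{C\beta\ln(1/\delta),\,\delta}Q_{y'}$ whenever $\|y-y'\|_\infty\le\beta\le1/C$.*

*If $\delta_0=0$, the conclusion of item 2 can be strengthened to $Q_y\approx_{C\beta,\,0}Q_{y'}$.*

The map $Q$ depends neither on the algorithm to be protected nor on $\beta$.

> **Algorithm 1: Universal output perturbation**
> 1. Input: a dataset $S$ and an algorithm $A$.
> 2. Compute the profile $y=\ell(A_S,\cdot)$.
> 3. Return a model drawn from $Q_y$.

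**Corollary 5.** *Under the hypothesis of Theorem 4, let $A$ be $\beta$-uniformly stable with $\beta\le1/C$. Then Algorithm 1 is $(C\beta\ln(1/\delta),\delta)$-private. On every dataset and at every test point, its expected loss exceeds that of $A$ by at most $40\gamma$.*

The proof has three steps, all given in Appendix A.

- We turn the private learner into a private aggregator of a fixed number of arbitrary models.
- We map each profile to a distribution on models, so that close profiles give distributions that are close in total variation.
- We aggregate samples from this distribution and smooth the result. This gives the linear dependence on $\beta$.

The first two steps use minimax duality. Each hard prior yields a sequence of dependent examples, on which Ramsey's theorem forces the private learner to predict a later example from earlier ones.

**Remark 6.** For deterministic $A$, Algorithm 1 needs only the trained model. For randomized $A$, one can use the average profile of $\lceil\ln(2|Z|/\delta)/(2\beta^2)\rceil$ independent runs. This average is unbiased, so the loss guarantee is unchanged. By Hoeffding's inequality, the averages on two neighbours are within $3\beta$ except with probability $2\delta$. The result is $(3C\beta\ln(1/\delta),3\delta)$-private when $3\beta\le1/C$.

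## 4 The Optimal Stability–Privacy Trade-off

### 4.1 Three Possible Rates

**Definition 7.** Let $\varepsilon_\alpha(\beta,\delta)$ be the infimum of all $\epsilon\ge0$ with the following property. For every instance of $\mathcal P$, every $n$ and every $\beta$-uniformly stable $A$ on $Z^n$, some $(\epsilon,\delta)$-private $A'$ satisfies
$$\ell(A'_S,z)\le\ell(A_S,z)+\alpha\qquad\text{for all }S,z.$$

Here $A'$ may depend on $A$ and use the data in any way.

**Theorem 8 (Trichotomy).** *Let $\mathcal P$ be learnable and nontrivial. For every sufficiently small $\alpha>0$ there is $\beta_0>0$ such that, for $0<\beta\le\beta_0$ and $0<\delta\le\beta^2$,*
$$
\varepsilon_\alpha(\beta,\delta)=
\begin{cases}
\Theta(\beta)&\text{if }\mathcal P\text{ is purely learnable},\\
\Theta(\beta\log(1/\delta))&\text{if }\mathcal P\text{ is privately but not purely learnable},\\
\infty&\text{otherwise.}
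\end{cases}
$$
*The implied constants depend only on $\mathcal P$ and $\alpha$. Algorithm 1 attains both finite rates.*

The proof gives the same lower bounds when $A'$ only has to preserve the expected population risk on i.i.d. data.

### 4.2 The Size of the Constant

Cohen et al. [27] found an exponential gap between privately learning thresholds and privately optimizing low-sensitivity quasi-concave functions. The gap between private learning and output perturbation can be a tower.

**Theorem 9.** *Let $\gamma=1/80$. For every large $k$, some instance satisfies the hypothesis of Theorem 4 with $n=\mathrm{poly}(\log^*k)$ and has the following property. If $Q:W\to\Delta(W)$ satisfies $\ell(Q_w,z)\le\ell(w,z)+1/2$ for all $w,z$, then there are models $u,v$ with*
$$\|\ell(u,\cdot)-\ell(v,\cdot)\|_\infty\le1/k\qquad\text{and}\qquad\mathrm{TV}(Q_u,Q_v)\ge1/5.$$

Since $P\approx_{\epsilon,\delta}P'$ implies $\mathrm{TV}(P,P')\le\epsilon+\delta$, taking $\delta=1/10$ forces $C=\Omega(k)$. The tower in Theorem 4 must therefore have height $n^{\Omega(1)}$.

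## 5 Applications

**Publishing an ensemble.** The uniform mixture of $T$ models trained on disjoint data is $1/T$-uniformly stable, however they were trained.

**Corollary 10.** *Under the hypothesis of Theorem 4, any $T\ge C\max\{1,\ln(1/\delta)/\epsilon\}$ models can be aggregated into one model, with $(\epsilon,\delta)$-privacy under replacement of an input model. At every test point, its expected loss is at most their average loss plus $40\gamma$.*

The models need not agree, and no public data is used. Training them with a non-private learner gives private learners with $O(\log(1/\delta)/\epsilon)$ samples for $\epsilon\le1$, at any fixed accuracy. Thus the choice $(1,n^{-2})$ in Definition 3 is inessential.

**Classification.** Consider a family of binary classes of bounded VC dimension under the 0–1 loss. If the Littlestone dimensions are bounded, the proper agnostic learner of [16] makes Theorem 4 applicable. Every $\beta$-stable randomized classifier can then be released with $\epsilon=O(\beta\log(1/\delta))$. If they are unbounded, as for thresholds, [14] puts the problem in the third case of Theorem 8.

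**Feature selection.** Let $W=Z=[d]$ and $\ell(w,z)=\mathbf 1[w\ne z]$, for all $d$. The task is to select the most frequent feature. Private histograms [28] solve it independently of $d$, while the standard packing bound rules out pure learning. Its rate is therefore $\Theta(\beta\log(1/\delta))$.

## 6 Conclusion

For learnable problems with bounded loss, private learnability is the exact condition under which uniform stability yields privacy. The optimal dependence on stability is then linear, and output perturbation attains it. It remains open which problems admit efficient perturbations with moderate constants.

## Broader Impact

These results are information-theoretic and do not provide a deployable mechanism. Utility is guaranteed in expectation at each test point, not simultaneously at all points for one released model. The learner in Definition 3 must compete with every model it may output, and we make no claim for improper learning against a smaller benchmark. Stability alone, without perturbation, is not a privacy guarantee.

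## A Proofs

Throughout, $0<\gamma\le1/4$. Square roots, squares and inequalities of vectors are coordinatewise. We often use $\mathrm{TV}(p,q)\le\|\sqrt p-\sqrt q\|_2$.

Call $M:X^m\to\Delta(W)$ *$\gamma$-concentrated* if it is symmetric in its inputs and, for every distribution $D$ on $X$ and independent $S,S'\sim D^m$,
$$\mathbb E\big\|\sqrt{M_S}-\sqrt{M_{S'}}\big\|_2^2\le\gamma^2.$$

### A.1 From Privacy to Concentration and Back

The first lemma is a Hellinger version of the known implication from privacy to replicability [20, 21].

**Lemma 11.** *Let $A:X^n\to\Delta(W)$ be $(\epsilon,\delta)$-private with $n\delta\le\gamma^2/8$. Put $m=n\lceil8ne^{2\epsilon}/\gamma^2\rceil$. Let $M$ run $A$ on $n$ of its $m$ inputs, drawn without replacement. Then $M$ is $\gamma$-concentrated, and $\mathbb E_{S\sim D^m}M_S=\mathbb E_{S\sim D^n}A_S$ for every $D$.*

*Proof.* Symmetry and the last identity are immediate. Fix $S$ and an index $i$, and put $p=n/m$. Then $M_S=(1-p)P_0+pP_1$, where $P_0$ and $P_1$ are the output laws given that $i$ is unused and used, respectively.

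Replacing $i$ by a uniform unused index couples the two subsamples as neighbours. Hence $h=(P_1-e^\epsilon P_0)_+$ has total mass at most $\delta$. Since $|P_1-P_0|\le e^\epsilon P_0+h$ and $M_S\ge ph$,
$$\big\|\sqrt{M_S}-\sqrt{P_0}\big\|_2^2\le\sum_w\frac{p^2(P_1(w)-P_0(w))^2}{M_S(w)+P_0(w)}\le2p^2e^{2\epsilon}+2p\delta.$$
The law $P_0$ does not depend on record $i$. The Efron–Stein inequality, applied to each coordinate, bounds the total variance of $\sqrt{M_S}$ by $2npe^{2\epsilon}+2n\delta\le\gamma^2/2$. The expected squared distance between independent copies is twice this variance. ∎

The next lemma combines the correlated sampling and thresholding idea of [20, 22] with McShane's Lipschitz regularization.

**Lemma 12.** *Let $(X,d)$ be a metric space and $r>0$. For each $x$, let $\Lambda_x$ be a finitely supported law on $\Delta(W)$. Suppose $\mathrm{TV}(\Lambda_x,\Lambda_{x'})\le\gamma$ whenever $d(x,x')\le r$. For independent $q,q'\sim\Lambda_x$, put $\bar q_x=\mathbb Eq$ and $\rho_x=\mathbb E\,\mathrm{TV}(q,q')$.*

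*For any $\nu_0\in\Delta(W)$ and $\delta\in(0,1/2]$, there is $Q:X\to\Delta(W)$ such that*
$$Q_x\le\bar q_x+\nu_0,\qquad\mathrm{TV}(Q_x,\bar q_x)\le3\gamma+4\rho_x,$$
*and, whenever $h=d(x,x')/r\le1/8$,*
$$Q_x\approx_{20h\ln(1/\delta)/\gamma,\ \delta}Q_{x'}.$$
*If $q\le H\nu_0$ almost surely under every $\Lambda_x$, the last conclusion can be replaced by $Q_x\approx_{2Hh/\gamma,\,0}Q_{x'}$.*

*Proof.* Give $W\times[0,1]$ the product of counting and Lebesgue measure. Define
$$F_x(w,s)=\Pr_{q\sim\Lambda_x}[q(w)>s],\qquad G_x(w,s)=\inf_{x'}\{F_{x'}(w,s)+d(x,x')/r\}.$$
Both are non-increasing in $s$. We have $\int F_x=1$ and $\int F_x(1-F_x)=\rho_x$. Moreover, $G_x(w,s)$ is $1/r$-Lipschitz in $x$, and $(F_x-\gamma)_+\le G_x\le F_x$.

Let $\lambda=4\ln(2/\delta)$ and $g(a)=a\exp(-\lambda(1/2-a)_+)$. Put
$$P_x(w)=\int_0^1g(G_x(w,s))\,ds,\qquad Q_x=(1-\gamma)P_x+c_x\nu_0,$$
where $c_x$ makes the total mass one. Since $P_x\le\bar q_x$, we have $c_x\in[\gamma,1]$ and $Q_x\le\bar q_x+\nu_0$.

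*Accuracy.* Where $F_x\ge3/4$, we have $g(G_x)=G_x$, so $F_x-g(G_x)\le\gamma\le\frac43\gamma F_x$. Elsewhere, $F_x\le4F_x(1-F_x)$. Thus $1-P_x(W)\le\frac43\gamma+4\rho_x$. Both $Q_x$ and $\bar q_x$ dominate $(1-\gamma)P_x$, so their distance is at most $c_x\le3\gamma+4\rho_x$.

*Privacy.* Put $\epsilon_0=(8+\lambda)h\le20h\ln(1/\delta)$. On $[1/8,1]$, the function $\ln g$ is $(8+\lambda)$-Lipschitz. So $g(G_x)\le e^{\epsilon_0}g(G_{x'})$ wherever $G_x\ge1/4$. Elsewhere, $g(G_x)\le e^{-\lambda/4}F_x=\delta F_x/2$. Hence
$$P_x(E)\le e^{\epsilon_0}P_{x'}(E)+\delta/2$$
for every $E$, and likewise with $x,x'$ exchanged. Taking $E=W$ in the exchanged inequality gives
$$c_x\le c_{x'}+\epsilon_0+\delta/2\le e^{\epsilon_0/\gamma}c_{x'}+\delta/2.$$
Together these give $Q_x\approx_{\epsilon_0/\gamma,\delta}Q_{x'}$.

*The dominated case.* Take $\lambda=0$, which leaves the accuracy argument unchanged. Now $G_x(w,s)=0$ for $s\ge H\nu_0(w)$, so $|P_x-P_{x'}|\le hH\nu_0$. It follows that $|Q_x-Q_{x'}|\le2hH\nu_0$. Both distributions dominate $\gamma\nu_0$, which proves the claim. ∎

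### A.2 Predicting Later Examples

Ramsey's theorem was first applied to private learners in [14]. We combine it with the Hilbert matrix argument of [23]. For sets of indices, $I<T$ means that every element of $I$ precedes every element of $T$.

**Lemma 13.** *Let $M$ be a $\gamma$-concentrated $\gamma$-learner on $m$ samples. There is $N=N(m,\gamma)\le\mathrm{tow}(\mathrm{poly}(m/\gamma))$ with the following property. For any jointly distributed examples $z_1,\dots,z_N$, there are sets $I<T<J$ with $|I|=|J|=m$, and an index $t\in T$, such that*
$$\mathbb E\big\|\sqrt{M(z_I)}-\sqrt{M(z_J)}\big\|_2^2\le4\gamma^2,\tag{1}$$
$$\mathbb E\,\ell(M(z_I),z_t)\le\mathbb E\min_w\frac1{|T|}\sum_{s\in T}\ell(w,z_s)+4\gamma.\tag{2}$$

*Proof.* Regard $\Phi_I=\sqrt{M(z_I)}$ as a unit vector in the Hilbert space of $\mathbb R^W$-valued random variables. Put $\eta=\gamma^2/(3m^2)$ and $L=\lceil\exp(1+2\pi/\eta)\rceil$.

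The *pattern* of two disjoint $m$-sets $I,J$ records which positions in their sorted union belong to $I$. Colour each $2m$-subset of $[N]$ by the list of values $\lfloor\|\Phi_I-\Phi_J\|^2/\eta\rfloor$, one for each pattern. There are at most $(2/\eta+1)^{4^m}$ colours. By the Erdős–Rado bound for Ramsey's theorem, some $N$ of the stated size guarantees a monochromatic set $V$ of size $L+2m$. Within $V$, all squared distances of pattern $\tau$ lie in one interval $[c_\tau,c_\tau+\eta)$.

Suppose $\tau,\tau'$ differ by an adjacent swap. Fix the other $2m-2$ indices in $V$, leaving $x_1<\dots<x_L$ available for the swapped pair. Let $a_i$ be $\Phi_I$ with free index $x_i$, and let $b_j$ be $\Phi_J$ with free index $x_j$. The pattern is $\tau$ for $i<j$ and $\tau'$ for $i>j$.

By Hilbert's inequality, the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has operator norm at most $\pi$. Therefore
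$$\Big|\sum_{i<j}\frac{\langle a_i,b_j\rangle-\langle a_j,b_i\rangle}{j-i}\Big|\le\pi L.$$
Each numerator is within $\eta/2$ of $(c_{\tau'}-c_\tau)/2$. Also $\sum_{i<j}1/(j-i)\ge L(\ln L-1)\ge2\pi L/\eta$. It follows that $|c_\tau-c_{\tau'}|\le2\eta$.

Any two patterns are joined by at most $m^2$ swaps. So the squared distances for disjoint $m$-sets in $V$ differ from one another by at most $(2m^2+1)\eta\le\gamma^2$.

Now condition on the examples and apply concentration to the empirical distribution of $(z_s)_{s\in V}$. With probability at least $1/2$, the $2m$ sampled indices are distinct. Hence some disjoint pair has squared distance at most $2\gamma^2$. All disjoint pairs in $V$ therefore have squared distance at most $3\gamma^2$.

Let $I$ and $J$ be the first and last $m$ elements of $V$, and let $T$ be the rest. This gives (1).

For (2), condition on the examples and apply the learning guarantee to the empirical distribution of $(z_s)_{s\in T}$. Its $m$ sampled indices are distinct except with probability $m^2/L\le\gamma$. For each $m$-set $I'\subset T$, we have $\mathbb E\,\mathrm{TV}(M(z_I),M(z_{I'}))\le2\gamma$. Thus $M(z_I)$ has expected excess risk at most $4\gamma$ on this empirical distribution. Choose the best $t\in T$. ∎

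### A.3 Aggregating Arbitrary Models

In the next two lemmas, $M$ and $N$ are as in Lemma 13. Conditioning on random subsets of coordinates is familiar from correlation rounding [24]. Here it generates training examples for $M$.

**Lemma 14.** *There is $K\le(2/\gamma)^{O(N^2)}$ such that, for every $\delta_1\in(0,1/2]$, some $(3\ln(1/\delta_1)/\gamma,\delta_1)$-private map $R:W^K\to\Delta(W)$ satisfies*
$$\ell(R_U,z)\le\frac1K\sum_{i=1}^K\ell(w_i,z)+23\gamma$$
*for all $U=(w_1,\dots,w_K)$ and $z$. If $M_S\le H\nu_0$ for all $S$, we can also require $R_U\le(H+1)\nu_0$ for all $U$.*

*Proof.* The maps satisfying the privacy requirement, and the domination requirement when present, form a compact convex set. By the minimax theorem, it suffices to meet the loss bound on average under an arbitrary prior $\sigma$ on $(U,z)$. Put $a=\mathbb E_\sigma\frac1K\sum_i\ell(w_i,z)$.

Set $p_s=\gamma2^{s-N-4}$ for $s\in[N]$, and $K=\lceil\ln(1/\gamma)/\prod_sp_s\rceil$. Then
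$$\sum_sp_s\le\gamma/8,\qquad\sum_{s<t}p_s\le p_t\quad\text{for every }t.$$
Draw $(U,z)\sim\sigma$. Independently for each $s$, form $B_s\subseteq[K]$ by including each index with probability $p_s$. Then draw $z_s$, with fresh randomness, from the conditional law under $\sigma$ of $z$ given the coordinates $U_{B_s}$. Fix these conditional laws arbitrarily on null events, so that the procedure is defined for every $U$. Given $U$, the variables $z,z_1,\dots,z_N$ are independent.

Apply Lemma 13 to obtain $I,T,J,t$.

*A good comparator.* The intersection of all the $B_s$ is empty with probability at most $\gamma$. Otherwise, choose $i^*$ uniformly from it. By symmetry, $i^*$ is uniform on $[K]$. Given the sets and $i^*$, the pair $(w_{i^*},z_s)$ has the same law as $(w_{i^*},z)$ for every $s$. So (2) gives
$$\mathbb E\,\ell(M(z_I),z_t)\le a+5\gamma.\tag{3}$$

*Concentration given $U$.* Let $\Lambda_U$ be the law of the vector $M(z_I)$ given $U$, with $\bar q_U$ and $\rho_U$ as in Lemma 12. The samples $z_I,z_J$ are independent given $U$. So (1) bounds the expected conditional variance of $\sqrt{M(z_I)}$ by $4\gamma^2$. Hence
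$$\mathbb E\,\mathrm{TV}(M(z_I),\bar q_U)\le\mathbb E\rho_U\le\sqrt8\,\gamma\le3\gamma.\tag{4}$$

*Transfer to the true test point.* The union $\bigcup_{s\in I}B_s$ contains each index independently, with probability at most $p_t$. Enlarge it with fresh randomness to a set $B'$ distributed as $B_t$. Draw $z'$ from the conditional law of $z$ given $U_{B'}$. Two identities in distribution follow.

- $(U,z')$ has the same law as $(U,z_t)$, by construction.
- $(z_I,z')$ has the same law as $(z_I,z)$. Indeed, given all the sets and $U_{B'}$, the sample $z_I$ is independent of both $z$ and $z'$, and these two have the same conditional law.

Using these identities, conditional independence given $U$, (4) and (3), we obtain
$$
\begin{aligned}
\mathbb E\,\ell(\bar q_U,z)&=\mathbb E\,\ell(M(z_I),z)=\mathbb E\,\ell(M(z_I),z')\\
&\le\mathbb E\,\ell(\bar q_U,z')+3\gamma=\mathbb E\,\ell(\bar q_U,z_t)+3\gamma\\
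&=\mathbb E\,\ell(M(z_I),z_t)+3\gamma\le a+8\gamma.
\end{aligned}
$$

*Privacy.* Any one coordinate of $U$ is consulted with probability at most $\gamma/8$. So Lemma 12 applies to $\Lambda_U$ with the Hamming metric and $r=8$. It gives the stated privacy and domination. By (4), it increases the average loss by at most $3\gamma+12\gamma$. ∎

### A.4 From Close Profiles to Close Distributions

We next use duality and Markov chain smoothing, in the spirit of Ball's extension theorem [25].

**Lemma 15.** *For $k\ge1$, put $r=\gamma/(3kN)$. There is $\mu:Y\to\Delta(W)$ such that $\ell(\mu_y,z)\le y(z)+7\gamma$ for all $y,z$, and*
$$\mathrm{TV}(\mu_y,\mu_{y'})\le2/\sqrt k\qquad\text{whenever }\|y-y'\|_\infty\le r.$$

*Proof.* Take a finite $r$-net $Y_0\subset Y$, and call a pair in $Y_0$ *close* if its distance is at most $3r$. It suffices to construct $\mu$ on $Y_0$, with excess loss $6\gamma$ and the required total variation bound on close pairs. We then extend it by rounding to the net.

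These are finitely many continuous convex constraints on a compact convex set. By the minimax theorem, it suffices to find $\mu$ with
$$\mathbb E_\sigma[\ell(\mu_y,z)-y(z)]\le6\gamma,\qquad\mathbb E_\kappa\mathrm{TV}(\mu_y,\mu_{y'})\le2/\sqrt k,\tag{5}$$
for a given law $\sigma$ on $Y_0\times Z$ and a given symmetric law $\kappa$ on close pairs. By compactness, we may assume that $\sigma$ has full support.

Run a stationary continuous-time Markov chain on $Y_0$, with jump rates $\kappa(y,y')/\sigma(y)$. It is reversible with respect to the marginal $\sigma(y)$, and makes at most one jump per unit time in expectation. Let $y_s$ be its position at time $sk$. Given the path, draw independent examples $z_s\sim\sigma(\cdot\mid y_s)$ for $s\in[N]$. Apply Lemma 13.

The profile $y_1$ belongs to a mixture of models, so it can serve as a comparator in (2). Also $\mathbb E\|y_1-y_s\|_\infty\le3rkN=\gamma$ for all $s$. Hence
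$$\mathbb E\,\ell(M(z_I),z_t)\le\mathbb E_\sigma y(z)+5\gamma.\tag{6}$$
Fix $\nu_0\in\Delta(W)$, and define
$$v(y)=\mathbb E\big[\sqrt{M(z_I)}\,\big|\,y_t=y\big],\qquad\mu_y=v(y)^2+(1-\|v(y)\|_2^2)\,\nu_0.$$

*Loss.* Since $I<\{t\}<J$, the variables $z_I,z_t,z_J$ are independent given $y_t$. The quantity $\mathbb E(1-\|v(y_t)\|_2^2)$ is the expected conditional variance of $\sqrt{M(z_I)}$. By (1), it is at most $4\gamma^2\le\gamma$. Jensen's inequality gives $v(y_t)^2\le\mathbb E[M(z_I)\mid y_t]$. Together with (6), these facts prove the first bound in (5).

*Continuity.* Let $\mathcal L$ be the generator of the chain. It is self-adjoint on $L_2(\sigma)$, and
$$-2\langle f,\mathcal Lf\rangle=\mathbb E_\kappa\|f(y)-f(y')\|_2^2$$
for vector-valued $f$. Put $i=\max I$ and $u(y)=\mathbb E[\sqrt{M(z_I)}\mid y_i=y]$. The Markov property and reversibility give $v=e^{k(t-i)\mathcal L}u$. Since $\|u\|_{L_2(\sigma)}\le1$, the spectral theorem yields
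$$\mathbb E_\kappa\|v(y)-v(y')\|_2^2\le\sup_{\xi\ge0}2\xi e^{-2k\xi}\le1/k.$$
Finally, $\mathrm{TV}(\mu_y,\mu_{y'})\le\|v(y)^2-v(y')^2\|_1\le2\|v(y)-v(y')\|_2$. This proves the second bound in (5). ∎

### A.5 Proof of Theorem 4

Lemma 11 turns the given learner into a $\gamma$-concentrated $\gamma$-learner $M$ on $m=O(n^2/\gamma^2)$ samples. Take the aggregator $R$ of Lemma 14 with $\delta_1=\gamma^2/(8K)$. Applying Lemma 11 to $R$ gives a $\gamma$-concentrated map $R':W^b\to\Delta(W)$, for some $b=b(n,\gamma)$, with
$$\mathbb E_{U\sim\nu^b}\,\ell(R'_U,z)\le\ell(\nu,z)+23\gamma\qquad\text{for all }\nu,z.$$

Take $\mu$ and $r$ from Lemma 15 with $k=4b^2/\gamma^2$. Let $\Lambda_y$ be the law of the vector $R'_U$ for $U\sim\mu_y^b$. Then:

- $\mathrm{TV}(\Lambda_y,\Lambda_{y'})\le2b/\sqrt k=\gamma$ whenever $\|y-y'\|_\infty\le r$;
- $\rho_y\le\gamma$, by concentration of $R'$;
- $\ell(\bar q_y,z)\le y(z)+30\gamma$ for every $z$.

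Lemma 12 now gives $Q$, with excess loss at most $37\gamma$. Item 2 holds for any $C\ge20/(\gamma r)$.

If $\delta_0=0$, let $\nu_0$ be the original learner's output law on a fixed dataset. Group privacy gives $M_S\le e^n\nu_0$ for all $S$. So all output laws of $R$, and hence of $R'$, can be taken to be at most $(e^n+1)\nu_0$. The dominated case of Lemma 12 gives pure privacy.

The choice $C=20(e^n+1)/(\gamma r)$ covers both cases. Each of $K,b,k,C$ is bounded by a fixed number of iterated exponentials of $N/\gamma$. Thus $C\le\mathrm{tow}(\mathrm{poly}(n/\gamma))$. ∎

### A.6 Proof of Theorem 8

The upper bounds follow from Theorem 4 with $\gamma=\alpha/40$ and $n$ sufficiently large.

For the lower bounds, take an $\alpha$-learner on $n_0$ samples. Split
$$n=n_0\lceil1/\beta\rceil\le2n_0/\beta$$
records into blocks of size $n_0$, and run the learner on a uniformly chosen block. This is a $\beta$-uniformly stable $\alpha$-learner. Hence, for any finite $\epsilon>\varepsilon_\alpha(\beta,\delta)$, every instance has an $(\epsilon,\delta)$-private $2\alpha$-learner $A'$ on $n$ samples. Let $\nu_0$ be its output law on a fixed dataset.

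*Nontrivial problems.* For every $S$, we have $\mathrm{TV}(A'_S,\nu_0)\le n(\epsilon+\delta)$. If this bound were at most $\alpha$, then $\nu_0$ would be a data-independent $3\alpha$-learner. For small $\alpha$, this contradicts nontriviality. Thus $\epsilon\ge\alpha\beta/(2n_0)-\beta^2=\Omega(\beta)$.

*Problems that are not purely learnable.* Suppose $ne^{n\epsilon}\delta\le\alpha$. By group privacy, $\min(A'_S,e^{n\epsilon}\nu_0)$ has mass at least $1-\alpha$. Define the probability distribution
$$A''_S=(1-\alpha)\min(A'_S,e^{n\epsilon}\nu_0)+c_S\nu_0,$$
where necessarily $c_S\in[\alpha,2\alpha]$. Then $A''$ is a $4\alpha$-learner, and
$$\alpha\nu_0\le A''_S\le(e^{n\epsilon}+1)\nu_0.$$
So $A''$ is purely private, with a parameter independent of the instance. Amplification by subsampling makes it $(1,0)$-private, with a sample size also independent of the instance. This is impossible for small $\alpha$.

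Hence $\epsilon>n^{-1}\ln(\alpha/(n\delta))$. For $\delta\le\beta^2$ and small $\beta$,
$$\frac{\alpha}{n\delta}\ge\frac{\alpha}{2n_0}\,\delta^{-1/2}\ge\delta^{-1/4}.$$
Therefore $\epsilon\ge\beta\ln(1/\delta)/(8n_0)$.

*Problems that are not privately learnable.* Suppose the claimed conclusion fails. Then there are arbitrarily small $\alpha$ for which $\varepsilon_\alpha(\beta,\delta)$ is finite for arbitrarily small $\beta$ and some $\delta\le\beta^2$. Choose such a pair with $n\delta\le2n_0\beta\le\alpha^2/8$. Lemma 11 gives an $\alpha$-concentrated $2\alpha$-learner $M$ on $m$ samples, with $m$ independent of the instance.

For $S\in Z^{n'}$, let $\Lambda_S$ be the law of the vector $M(S_I)$ for a uniformly random $m$-set $I$. Lemma 12 applies with the Hamming metric, $\gamma=\alpha$ and $r=\alpha n'/m$. Two random $m$-sets intersect with probability at most $m^2/n'$. So $\mathbb E\rho_S\le\alpha+m^2/n'$ for i.i.d. $S$.

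For all large $n'$, Lemma 12 therefore gives a $10\alpha$-learner that is
$$\Big(\frac{40m\ln n'}{\alpha^2n'},\ (n')^{-2}\Big)\text{-private}.$$
The first parameter tends to zero. Since $\alpha$ can be arbitrarily small, the problem is privately learnable, a contradiction. ∎

### A.7 Proof of Theorem 9

Take a finite connected 4-regular graph of girth greater than $10k^2$, which exists by the Erdős–Sachs theorem. Let $W=Z$ be its vertex set and $d$ its path metric. Define
$$\ell(w,z)=\min\{1,(\log_kd(w,z)-1)_+\},\qquad\ell(w,w)=0.$$
The loss is zero up to distance $k$, and one from distance $k^2$ onward. It is $1/k$-Lipschitz in each argument. Every ball of radius at most $2k^2$ is a tree and contains the unique geodesic between any two of its vertices.

**The lower bound.** Put $f_w(v)=Q_v(w)(1-\ell(w,v))$. The loss guarantee gives $\sum_wf_w(v)\ge1/2$ for every $v$. Each $f_w$ is supported on a ball that is a tree. A vertex set $U$ inducing a forest has at least $2|U|$ boundary edges. Integrating over level sets gives
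$$\sum_{\text{edges }uv}\ \sum_w|f_w(u)-f_w(v)|\ge2\sum_{w,v}f_w(v)\ge|W|.$$
There are $2|W|$ edges, so one of them satisfies
$$\tfrac12\le\sum_w|f_w(u)-f_w(v)|\le2\,\mathrm{TV}(Q_u,Q_v)+1/k.$$
For $k\ge10$, this gives $\mathrm{TV}(Q_u,Q_v)\ge1/5$.

**The private learner.** We use two known $(\epsilon,\delta)$-private algorithms, each with a fixed constant $\epsilon$.

- *Interior point* [27]. Given $\mathrm{poly}(\log^*L,\log(1/\delta))$ integers in $[0,L]$, it returns an integer between their minimum and maximum with probability at least $9/10$.
- *Stable histogram* [28]. Fix a share $c>0$ and a confidence level. Given $O(\log(1/\delta))$ votes from any domain, it returns a list of $O(1)$ items. With that confidence, the list contains every item with share at least $c$.

The idea of finding a distance scale from pairs of samples comes from [26].

Put $\theta=\gamma/4$, and let $w^*$ be optimal for $D$. Let $B$ be the smallest ball about $w^*$ with mass at least $\theta$. If its radius exceeds $k^2$, every model is $\theta$-optimal, so assume otherwise.

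Every $u\in B$ satisfies $d(u,z)\le2d(w^*,z)$ outside a set of mass at most $\theta$. Its excess risk is therefore at most $\theta+\log_k2\le2\theta$. It suffices to release a list of $O(1)$ vertices that meets $B$ with probability $1-\theta$. The exponential mechanism on fresh samples then selects from the list at a further cost of $\theta$.

*Reduction to a path.* Group the samples into six-tuples. If the six points are pairwise within $2k^2$, let $x,x'$ be the tree medians of the two triples. Otherwise, set both to a fixed vertex.

Root $B$ at $w^*$, and call a vertex *heavy* if its subtree has mass at least $1/6$ under $D(\cdot\mid B)$. Six paths cover the heavy vertices. If the median of three samples from $D(\cdot\mid B)$ is not heavy, two of them lie in the same maximal subtree of mass below $1/6$. This has probability at most $1/2$. So some path $\Gamma\subseteq B$ contains the median with conditional probability at least $1/12$.

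Call a six-tuple *good* if it lies in $B$ and $x,x'\in\Gamma$. This has probability at least $\theta'=\theta^6/144$. Given that it is good, $x$ and $x'$ are independent with a common law $P$ on $\Gamma$.

*Finding a scale.* Call an integer $s$ *central* if, under $P\times P$, both $d(x,x')\le s$ and $d(x,x')\ge s$ have probability at least $1/3$. The central integers form an interval, which contains $d(x,x')$ with probability at least $1/3$.

Sort the distances from all six-tuples, and cut them into $\lceil8/\theta'\rceil$ equal consecutive blocks. With high probability, at least a $\theta'/4$ fraction of the distances are central, so one whole block is central. Replacing a record changes each block by at most one element as a multiset. Run the interior point algorithm a constant number of times on each block, presented in random order. This releases $O(1)$ scales, one of which is central with probability at least $1-\theta/2$.

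*Finding a vertex.* For each released $s$, mark every vertex independently with probability $1/(s+2)$. Each fresh six-tuple votes for the first marked vertex on the geodesic from $x$ to $x'$, if there is one. We claim that, for central $s$ and with constant probability over the marks, some vertex of $\Gamma$ has a constant expected share of the votes.

By centrality, some interval of at most $2s+1$ vertices of $\Gamma$ has $P$-mass at least $1/3$. If $s\le100$, a single vertex has mass at least $1/603$. It is marked with probability at least $1/102$, which proves the claim in this case.

If $s>100$, put $h=\lfloor s/4\rfloor$. Some interval $J$ of at most $h$ vertices has mass at least $1/30$. Extend it within $\Gamma$ by up to $h$ vertices on each side, obtaining $J^+$. Its diameter is less than $s$, so centrality gives $P(J^+)^2\le2/3$. Hence one side of $\Gamma\setminus J^+$ has mass at least $1/12$.

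With constant probability, $J$ has no mark and its extension on that side has at least one. All good tuples with $x\in J$ and $x'$ on that side then vote for the same vertex. This proves the claim.

Repeat the marking a constant number of times, and apply the stable histogram each time. With probability at least $1-\theta$ overall, the union of the lists meets $B$.

The learner makes $O(1)$ private calls. By basic composition, it can be made $(1,\delta_0)$-private with $n=\mathrm{poly}(\log^*k,\log(1/\delta_0))$. Taking $\delta_0=2^{-\log^*k}$ gives $n=\mathrm{poly}(\log^*k)$ and $n\delta_0\le\gamma^2/8$ for large $k$. ∎
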